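# Which Priors Allow Diversity under Social Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bala and Goyal showed that two equally good technologies can coexist forever in a finite connected society of myopic agents who learn from their neighbors' payoffs. Their agents consider only two quality levels. We allow any nondegenerate prior on a compact interval of qualities in a one-parameter exponential family, common to all agents up to Lipschitz changes of log-density. As in their result, both technologies have the highest quality in the support.

We determine exactly which priors permit coexistence in some connected society. The criterion is a convergence test for an explicit series. If the prior passes it, every sufficiently cohesive division that the agents initially favor lasts forever with positive probability. If the prior fails it, every connected society conforms to one technology almost surely. We also identify the priors for which a simple majority of like-minded neighbors is enough. Finally, for Beta and normal conjugate priors, we prove that every finite connected society conforms almost surely, whatever the common quality.

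**Key Words:** Social learning, networks, conformism/diversity, prior beliefs, bandits.

**JEL Classification:** D83, D85, O33.

## 1 Introduction

Consider agents who choose repeatedly between two technologies of unknown quality. Each sees the payoffs of her neighbors, revises her beliefs, and picks the technology that currently looks better. Suppose that the two are in fact equally good. We ask:

- For which prior beliefs can the pattern of observation keep both technologies in use, and for which is conformism inevitable?

Bala and Goyal (1998b) studied this situation with Bernoulli payoffs and two possible success probabilities, $\pi>1/2$ and $1-\pi$. Their society has two groups of $k+1$ agents, and $\eta$ members of each group also observe $\eta$ members of the other. Their main result, Proposition 2.3, assumes that both technologies have the high quality and that
$$k-\eta+1>\eta/(2\pi-1). \tag{1}$$
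It concludes that, with positive probability, the groups use different technologies forever. They also show that conformism is certain when everyone observes everyone.

We extend their coexistence theorem to arbitrary finite connected networks, exponential families of payoffs, and general compactly supported priors. We keep the assumption that both technologies have the top quality. Our main finding is that one number $\gamma\in[0,\infty]$, computed from the prior, decides whether diversity is possible (Proposition 2.1).

If $\gamma<\infty$, groups that start out favoring different technologies can keep them, provided each agent has a large enough ratio of like-minded to other neighbors. A simple majority always suffices if and only if $\gamma=0$. This case includes the model of Bala and Goyal, where it replaces (1) by the sharp condition $\eta\le k$. If $\gamma=\infty$, every connected society conforms almost surely, however sparse the links between its groups.

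For a family of intermediate priors we find the critical ratio exactly (Proposition 2.2). For conjugate priors we prove conformism without assuming that the common quality is the highest one (Proposition 2.3).

The technical difficulty is that, with more than two quality levels, choices are no longer governed by a linear score. We compare beliefs along the level curves of the posterior mean, using estimates that need no regularity of the prior.

Earlier agreement results leave our question open. Bala and Goyal (1998a) show that limiting payoffs are equal across a connected society. Gale and Kariv (2003) and Rosenberg, Solan and Vieille (2009) obtain agreement among rational agents up to indifference. Aoyagi (1998) obtains convergence to one arm when the arms differ by a fixed margin. Bala and Goyal (2001) also consider heterogeneous preferences as a source of diversity. Banihashem et al. (2023) and Slivkins, Xu and Zuo (2025) ask when greedy learning misses the best arm.

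Several of our tools have precedents. Our measure of cohesion is a version of that of Morris (2000). Ekström and Wang (2021) study level curves of posterior probabilities under general priors. Fudenberg, He and Imhof (2017) show, in a different problem, that comparisons of posterior means depend on how fast the prior vanishes at the boundary. The link between mixing distributions and iterated-logarithm boundaries appears in Robbins and Siegmund (1970). Our change of measure is of the standard kind used by Lai and Robbins (1985).

## 2 The Model and Results

The society is a finite set $N$ of $I$ agents. Agent $i$ observes the actions and payoffs of a set $N(i)$ that contains $i$. Observation need not be mutual. The society is *connected*: a chain of observation leads from every agent to every other.

Let $F$ be a nondegenerate payoff distribution with mean $\pi$. Suppose that
$$K(x)=\log\int e^{-x(y-\pi)}F(dy)$$
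is finite on an open interval containing $[0,\bar x]$. An action of *type* $x\in[0,\bar x]$ yields independent payoffs with law $e^{-x(y-\pi)-K(x)}F(dy)$. Their mean is $\pi-K'(x)$, so type $0$ is the best. Bernoulli payoffs and normal payoffs with known variance are examples.

There are two actions $\alpha\in\{1,2\}$, and $\alpha'$ denotes the action other than $\alpha$. **Both actions are in truth of type $0$.**

Let $\Pi$ be any probability measure on $[0,\bar x]$ whose support contains $0$ and at least one other point. Agent $i$ regards the two types as independent. Her prior for action $\alpha$ is $e^{f_{i\alpha}(x)}\Pi(dx)$, where $f_{i\alpha}$ is Lipschitz.

In each period every agent chooses an action with the highest posterior mean payoff. Ties are broken by any measurable function of the history. She applies Bayes' rule to the payoffs she sees and draws no inference from her neighbors' choices.

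The model of Bala and Goyal is the case where $F$ is Bernoulli and $\Pi$ has the two atoms $0$ and $2\log(\pi/(1-\pi))$. The next definition is theirs.

**Definition 2.1** *Social conformism obtains if, almost surely, there is an action that all agents choose from some period on. Otherwise the actions coexist.*

A *division* is a map $\sigma$ from $N$ onto $\{1,2\}$. Let $a_i$ be the number of members of $N(i)$ to whom $\sigma$ assigns the action $\sigma_i$, and let $b_i=|N(i)|-a_i$. The *cohesion* of $\sigma$ is
$$\rho(\sigma)=\min\{a_i/b_i: b_i>0\}.$$

**Definition 2.2** *A division $\sigma$ is sustained if, with positive probability, every agent $i$ chooses $\sigma_i$ in every period. The priors favor $\sigma$ if, for every $i$, the function $f_{i\sigma_i}-f_{i\sigma_i'}$ is nonincreasing and $i$ chooses $\sigma_i$ in period 1.*

A sustained division gives what Bala and Goyal call strong coexistence. Their priors favor the division into their two groups, and its cohesion is $(k+1)/\eta$.

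We now define the index of the prior. For $n\ge0$ put
$$V(n)=\iint (x-x')^2e^{-n(K(x)+K(x'))}\,\Pi(dx)\Pi(dx').$$
This is an unnormalized posterior variance after $n$ payoffs that average exactly $\pi$. Let
$$\gamma=\inf\Big\{\beta>0:\ \sum_{j\ge0}\Big(\frac{V(2^{j+1})}{V(2^j)}\Big)^{\beta}<\infty\Big\},\qquad \inf\emptyset=\infty. \tag{2}$$

**Proposition 2.1** *There are constants $c,C>0$ depending only on $F$ and $\bar x$, and a finite constant $\beta_I$ depending only on $F$, $\bar x$ and $I$, such that the following hold in every connected society of $I$ agents.*

*(a) If $\gamma<\infty$, the priors favor $\sigma$, and $\log\rho(\sigma)>C(\sqrt\gamma+\gamma)$, then $\sigma$ is sustained.*

*(b) If $\rho(\sigma)\le 1+c\sqrt\gamma$, then the action profile converges to $\sigma$ with probability zero.*

*(c) If $\gamma>\beta_I$, and in particular if $\gamma=\infty$, then social conformism obtains.*

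All proofs are in the Appendix. The intuition is as follows. Agents underestimate both actions, and experience reduces the error. This favors the action that an agent sees more often, while sampling luck may favor the other. Roughly, the $j$-th term in (2) measures the chance that luck prevails around period $2^j$. When the series converges, an agent at the border of her group can escape all such reversals.

Part (c) needs more than one reversal, since it must also exclude endless switching. We use an episode in which a widely used action is slightly lucky and the other is slightly unlucky. During this episode the lucky action spreads through the whole network. If the episode occurs at a suitable time, the resulting consensus is permanent with probability at least one half.

**Corollary 2.1** *(a) The actions coexist for some connected society and some choice of the $f_{i\alpha}$ if and only if $\gamma<\infty$.*

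*(b) We have $\gamma=0$ if and only if, in every connected society, every division with cohesion above $1$ is sustained whenever the priors favor it. In that case no division with cohesion at most $1$ is sustained.*

*(c) If $0$ is an isolated point of the support of $\Pi$, then $\gamma=0$. If $\Pi((0,z])\ge z^p$ for some $p>0$ and all small $z$, then $\gamma=\infty$.*

Condition (1) asks for cohesion above $2\pi/(2\pi-1)$. This number exceeds $2$ and is unbounded as $\pi\downarrow1/2$. By the corollary, the true threshold is $1$ for every finite set of types. On the other hand, mixing the two-point prior with any positive amount of the uniform distribution on $[0,\bar x]$ eliminates coexistence in every connected society.

Every threshold between these extremes occurs. Here the Law of the Iterated Logarithm gives the exact answer.

**Proposition 2.2** *Let $\bar x\le1/3$ and $\kappa>0$. Suppose that $\Pi$ has a density on $(0,\bar x]$ proportional to $x^{\kappa\log\log(1/x)}$. Let $\rho_\kappa>1$ solve*
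$$\sqrt{\rho_\kappa}+1/\sqrt{\rho_\kappa}=2+1/\kappa .$$
*If $\rho(\sigma)>\rho_\kappa$ and the priors favor $\sigma$, then $\sigma$ is sustained. If $\rho(\sigma)<\rho_\kappa$, then the action profile converges to $\sigma$ with probability zero.*

Our last result drops the prior $\Pi$ and the assumption of top quality. Let $n_{i\alpha}$ be the number of payoffs from $\alpha$ that $i$ has observed, and let $w_{i\alpha}$ be the sum of their deviations from $\pi$. Call the priors *conjugate* if the posterior mean payoffs have the form
$$\pi+\frac{w^0_{i\alpha}+w_{i\alpha}}{n^0_{i\alpha}+n_{i\alpha}},\qquad n^0_{i\alpha}>0,\quad w^0_{i\alpha}\in\mathbb R .$$
This covers all Beta priors for Bernoulli payoffs and all normal priors for normal payoffs with known variance.

**Proposition 2.3** *Suppose that both actions have the same nondegenerate payoff law, whose moment generating function is finite near zero. If the priors are conjugate, then social conformism obtains in every finite connected society.*

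The new obstacle is that an agent with few observations may overestimate an unused action. She may then return to it and unsettle her neighbors. We make the consensus safe from such agents one at a time, starting with the one who has seen the unused action most often.

## 3 Conclusion

When two technologies both have the top quality, local observation can preserve diversity exactly when $\gamma<\infty$. Finite sets of types pass this test, and a local majority is then enough. Priors with a density bounded away from zero near the top fail it.

Three questions remain. For general priors with $0<\gamma<\infty$, we only bound the cohesion that is needed. Proposition 2.2 does not decide the case $\rho(\sigma)=\rho_\kappa$. Ties below the top quality are treated only for conjugate priors.

## 4 Appendix

Fix $x_0\in(0,\bar x]$ and $c_0,C_0>0$ with $c_0\le K''\le C_0$ on $[-x_0,\bar x]$. Note that $K(0)=K'(0)=0$. Until the last proof, $c$ and $C$ denote positive constants that depend only on $F$ and $\bar x$ and may change from line to line.

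*Date* $t$ is the end of period $t$, when the next actions are chosen, and $\mathcal F_t$ is the history at that date. A *noise* $Z$ is a payoff minus $\pi$. The noises are i.i.d. across agents and periods, whatever the actions. Standard limit theorems and martingale inequalities are used as in Durrett (2019).

For real $n\ge0$ and $w$, let $\mu(n,w)$ be the mean of $K'$ under the probability proportional to $e^{-wx-nK(x)}\Pi(dx)$. Reweighting by a strictly decreasing function strictly lowers the mean of $K'$. Hence $\mu$ is strictly decreasing in both arguments.

Agent $i$ chooses an action with the smallest posterior mean $\mu_{i\alpha}$ of $K'$. If $L$ is a common Lipschitz constant of the $f_{i\alpha}$, the same reweighting argument gives
$$\mu(n_{i\alpha},w_{i\alpha}+L)\le\mu_{i\alpha}\le\mu(n_{i\alpha},w_{i\alpha}-L). \tag{A.1}$$

Put $h(n)=\log(V(n)/V(2n))$ and $h_j=h(2^j)>0$. The series in (2) is $\sum e^{-\beta h_j}$. Since $\log V$ is convex, $h(2n)\le2h(n)$.

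Let $s=\partial_n\mu/\partial_w\mu>0$. Along a path on which $n$ increases and $dw/dn=-\theta$, the function $\mu$ increases where $\theta>s$ and decreases where $\theta<s$.

**Lemma A.1** *We have $s\le C$ everywhere. Moreover:*

*(i) If $n'\ge n>0$, then $s(n',w)\le C\big(\max\{-w,0\}+\sqrt{nh(n/4)}\big)/n$.*

*(ii) If $h(m)\ge1$, $n\le m/2$ and $w\le c\sqrt{mh(m)}$, then $s(n,w)\ge c\sqrt{h(m)/m}$.*

**Proof:** For a pair of types write $r=x+x'$ and $q=\sqrt{K(x)+K(x')}$, so that $cr\le q\le Cr$. Let $V(n,w)$ be the total mass of the measure
$$(x-x')^2e^{-wr-nq^2}\,\Pi(dx)\Pi(dx'),$$
and let $\langle\cdot\rangle_{n,w}$ denote averages under its normalization.

Differentiation gives $s=\operatorname{Cov}(K',K)/\operatorname{Cov}(K',x)$. Write each covariance as an integral over pairs. The difference quotient of $K'$ lies in $[c_0,C_0]$, and that of $K$ lies in $[c_0r/2,C_0r/2]$. Therefore
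$$c\langle r\rangle_{n,w}\le s(n,w)\le C\langle r\rangle_{n,w}.$$
This proves $s\le C$. Note also that $\langle r\rangle_{n,w}$ is nonincreasing in $w$.

(i) We may assume $w\le0$. The function $\log V(\cdot,w)$ is convex with derivative $-\langle q^2\rangle$, so
$$\langle q^2\rangle_{n',w}\le\frac2n\log\frac{V(n/2,w)}{V(n,w)} .$$
Since $|w|r\le nq^2/4+Cw^2/n$, the numerator is at most $e^{Cw^2/n}V(n/4)$. The denominator is at least $V(n)$. The logarithm is thus at most $Cw^2/n+3h(n/4)$, and Jensen's inequality gives (i).

(ii) Write $H=h(m)$. We may assume $w=c\sqrt{mH}$. Since $wr\le mq^2/2+Cw^2/m$, a small enough $c$ gives $V(n,w)\ge e^{-H/4}V(m)$. The pairs with $q^2\le H/(8m)$ have mass at most $e^{H/4}V(2m)=e^{-3H/4}V(m)$. Their share of the total is therefore at most $e^{-1/2}$, so $\langle q\rangle_{n,w}\ge c\sqrt{H/m}$. $\square$

The next lemma compares samples of very different sizes.

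**Lemma A.2** *Let $n\ge2m>0$ and $\lambda\ge1$. If $\mu(n,-\sqrt{\lambda n})\ge\mu(m,\sqrt{\lambda m})$, then*
$$V(4m)\le e^{C\lambda}\sqrt{n/m}\;V(n).$$

**Proof:** Write $\lesssim$ for an inequality up to a factor $e^{C\lambda}$. Double integrals are taken with respect to $\Pi\otimes\Pi$ over $x>x'$. Put
$$\phi(x)=e^{\sqrt{\lambda n}\,x-nK(x)},\qquad \psi(x)=e^{-\sqrt{\lambda m}\,x-mK(x)},\qquad z=\frac{16}{c_0}\sqrt{\lambda/n}.$$
Then $\psi\le1$ and $e^{-2mK}\lesssim\psi$. For $x\le2z$ we have $1\lesssim\phi(x)\lesssim1$. The hypothesis says that
$$\iint\big(K'(x)-K'(x')\big)\big(\phi(x)\psi(x')-\phi(x')\psi(x)\big)\ge0. \tag{A.2}$$
Now
$$\log\frac{\phi(x)\psi(x')}{\phi(x')\psi(x)}=(x-x')\Big(\sqrt{\lambda n}+\sqrt{\lambda m}-(n-m)\frac{K(x)-K(x')}{x-x'}\Big).$$
This is always at most $2\sqrt{\lambda n}(x-x')$. When $x>z$ it is at most $-2\sqrt{\lambda n}(x-x')$. Splitting (A.2) at $x=z$ therefore gives
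$$S:=\iint_{x>z}(x-x')\min\{1,\sqrt n(x-x')\}\,\phi(x')\psi(x)\ \lesssim\ \sqrt n\,U, \tag{A.3}$$
where $U=\iint_{x\le z}(x-x')^2\lesssim V(n)$.

Since $\Pi$ is not a point mass, $S$ and $U$ cannot both vanish. Thus $U>0$, and $p:=\Pi([0,z])>0$. Let $R=\int_{x>2z}xe^{-2mK(x)}\Pi(dx)$. Restricting $S$ to $x>2z$ and $x'\le z$ gives $pR\lesssim\sqrt n\,U$. As $U\le z^2p^2$, it follows that $R\lesssim zp$. Hence
$$R^2/z\lesssim pR\lesssim\sqrt n\,U. \tag{A.4}$$

We split $V(4m)$ into three parts and use $xe^{-2mK(x)}\le C/\sqrt m$.

- Pairs with $x\le2z$ contribute $\lesssim V(n)$.
- Pairs with $x'\le2z<x$ contribute $\lesssim S/\sqrt m$, because $(x-x')e^{-2mK(x)}\le Cm^{-1/2}\min\{1,\sqrt n(x-x')\}$.
- Pairs with $x'>2z$ contribute at most $C(R/\sqrt m)(R/z)$.

The lemma now follows from (A.3) and (A.4). $\square$

To *tilt a noise by* $x\in[-x_0,x_0]$ is to multiply its law by $e^{-xZ-K(x)}$. The tilted noise has mean $-K'(x)$ and variance at most $C_0$.

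**Lemma A.3** *(i) Let $Q$ be obtained by tilting finitely many noises after date $t$. Suppose each tilt is determined by the preceding periods, and the squared tilts sum to at most a constant $\Sigma$. Then $Q(E\mid\mathcal F_t)\ge1/2$ implies $P(E\mid\mathcal F_t)\ge e^{-C_0\Sigma}/4$.*

*(ii) Let $t_j$ be increasing dates and $g\ge1$ an integer. Let $B_j\in\mathcal F_{t_j}$ and $E_j\in\mathcal F_{t_{j+g}}$. Suppose $P(B_j)\ge1-\varepsilon$, and $P(E_j\mid\mathcal F_{t_j})\ge p_j$ on $B_j$, where the constants $p_j\ge0$ have infinite sum. Then $P(E_j\text{ infinitely often})\ge1-\varepsilon$.*

**Proof:** (i) Condition on $\mathcal F_t$. A tilt by $x$ has relative entropy $xK'(x)-K(x)\le C_0x^2/2$. By the chain rule, the relative entropy of $Q$ with respect to $P$ is at most $C_0\Sigma/2$. It is also at least $Q(E)\log(1/P(E))-\log2$.

(ii) Passing to a residue class, assume $g=1$. The weighted average $\sum_{j\le J}p_j1_{B_j^c}/\sum_{j\le J}p_j$ has mean at most $\varepsilon$. It tends to $1$ on the event $\{\sum p_j1_{B_j}<\infty\}$. By Fatou's lemma this event has probability at most $\varepsilon$. Off it, the conditional Borel–Cantelli lemma applies. $\square$

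For positive integers $a,b$, let $W_t$ and $W'_t$ be independent random walks that add $a$ and $b$ noises per period, respectively.

- Call $(a,b)$ *safe* if, for each $d>0$, almost surely $\mu(at,W_t-d\sqrt t)<\mu(bt,W'_t+d\sqrt t)$ for all large $t$.
- Call $(a,b)$ *fragile* if, for each $d>0$, almost surely $\mu(at,W_t+d)>\mu(bt,W'_t-d)$ infinitely often.

**Lemma A.4** *(i) Suppose the priors favor $\sigma$, $\rho(\sigma)>1$, and every $(a_i,b_i)$ with $b_i>0$ is safe. Then $\sigma$ is sustained.*

*(ii) If some $(a_i,b_i)$ is fragile, the profile converges to $\sigma$ with probability zero.*

**Proof:** For agent $i$, let $W_t$ and $W'_t$ be the accumulated noises of her neighbors on her own side of $\sigma$ and on the other side.

(i) Suppose $\sigma$ has been played up to date $t\ge1$. If $W_t\ge W'_t$, the ratio of her posterior densities for $\sigma_i$ and $\sigma_i'$ is strictly decreasing. She then strictly prefers $\sigma_i$.

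Take $y>0$ in the support of the noise and put $\varepsilon=y/(I+1)$. Let $A_T$ be the event that all noises in the first $T$ periods are within $\varepsilon$ of $y$. It has positive probability. On $A_T$ we have $W_t-W'_t\ge\varepsilon t$ for $t\le T$, and $0\le W_T,W'_T\le2yIT$.

Write $\tilde W_t=W_t-W_T$ and $\tilde W'_t=W'_t-W'_T$. Impose two requirements for every agent.

1. For $T\le t\le\theta T^2$, we have $|\tilde W_t-\tilde W'_t|\le\varepsilon T$.
2. For $t>\theta T^2$, the number $\mu(a_it,\tilde W_t-L)$ is less than $\mu(b_it,\tilde W'_t+2yIT+L)$ if $b_i>0$, and less than $\mu(0,L)$ if $b_i=0$.

By Kolmogorov's inequality, a small fixed $\theta$ gives the first requirement probability at least $3/4$ for all $T$.

The probability of the second tends to $1$ as $T\to\infty$. Indeed, $|W_T|,|W'_T|\le T$ with probability tending to $1$, and $T\le\sqrt{t/\theta}$ in the relevant range. For $b_i>0$ we can therefore apply safety. For $b_i=0$ we use the strong law and the fact that $\mu(n,w)\to0$ when $n\to\infty$ and $w/n\to0$. The latter holds because $0$ is in the support of $\Pi$.

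Both requirements are independent of $A_T$. On their intersection with $A_T$, induction and (A.1) show that $\sigma$ is played forever.

(ii) If the profile converges to $\sigma$, the counts and sums of agent $i$ differ by bounded amounts from $a_it$, $b_it$, $W_t$ and $W'_t$. Since $s\le C$, we have $\mu(n+u,w)\ge\mu(n,w+Cu)$ for $u\ge0$. By (A.1), her choices imply $\mu(a_it,W_t+d)\le\mu(b_it,W'_t-d)$ for some integer $d$ and all large $t$. This event has probability zero. $\square$

**Proof of Proposition 2.1(a):** By Lemma A.4, it suffices to show that $(a,b)$ is safe when $\log(a/b)>C(\sqrt\gamma+\gamma)$. Since $\gamma<\infty$, we have $h_j\to\infty$.

For partial sums $S_l$ of noises, Doob's inequality applied to exponentials gives
$$P\big(\max_{l\le n}|S_l|\ge z\big)\le2\exp\big(-c\min\{z^2/n,z\}\big). \tag{A.5}$$
Consequently there is $c_1>0$ with the following property. The pair $(a,b)$ is safe if there are $\lambda_j>0$ with $\sum e^{-c_1\lambda_j}<\infty$ such that, for large $j$,
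$$\mu\big(at,-\sqrt{\lambda_jat}\big)<\mu\big(bt,\sqrt{\lambda_jbt}\big)\qquad(2^j\le t<2^{j+1}). \tag{A.6}$$
To see this, replace $\lambda_j$ by $\min\{\lambda_j,j\}$, which preserves both conditions. By (A.5) and Borel–Cantelli, eventually $|W_t|\le\frac12\sqrt{\lambda_jat}$ and $|W'_t|\le\frac12\sqrt{\lambda_jbt}$. The terms $d\sqrt t$ are absorbed because $\lambda_j\to\infty$.

We give two choices of $\lambda_j$. For the first, let $m$ be the power of two in $[4a2^j,8a2^j)$, and put $\lambda_j=c(1-b/a)^2h(m)$. Then $m/8\le at\le m/2$. The segment from $(bt,\sqrt{\lambda_jbt})$ to $(at,-\sqrt{\lambda_jat})$ descends at rate at most $2\sqrt{8\lambda_j/m}/(1-b/a)$. For small $c$, Lemma A.1(ii) applies along the segment and shows that this rate is below $s$. This gives (A.6). Thus $(a,b)$ is safe if $a>b$ and $(1-b/a)^2>C_1\gamma$, for a constant $C_1$.

For the second choice, suppose $J=\lfloor\log_2(a/b)\rfloor-4\ge1$. Put $l=j+\lceil\log_2 8b\rceil$ and $H_j=\min\{h_l,\dots,h_{l+J-1}\}$. The interval $[4bt,at]$ contains $[2^l,2^{l+J}]$, so $V(4bt)\ge e^{JH_j}V(at)$. Take $\lambda_j=JH_j/(2C)$, with $C$ from Lemma A.2. For large $j$ we have $\lambda_j\ge1$ and $e^{JH_j/2}>\sqrt{a/b}$, so that lemma gives (A.6). Also
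$$\sum_je^{-c_1\lambda_j}\le J\sum_le^{-c_1Jh_l/(2C)} .$$
Thus $(a,b)$ is safe if $\log(a/b)>C_2(1+\gamma)$, for a constant $C_2$.

If $\gamma\le1/(4C_1)$, the first condition follows from $\log(a/b)>2\sqrt{C_1\gamma}$. Otherwise the second follows from $\log(a/b)>C_2(1+4C_1)\gamma$. $\square$

**Proof of Proposition 2.1(b):** We show that $(a,b)$ is fragile when $a/b\le1+c\sqrt\gamma$. If $a\le b$, this follows from the monotonicity of $\mu$ and $\liminf(W_t-W'_t)=-\infty$.

Let $a>b$, and fix $d,\varepsilon>0$. Consider large $j$ with $h_j\le j$. Discarding the other indices does not affect the divergence of $\sum e^{-\beta h_j}$ for any $\beta>0$. Put $n=2^{j+2}$, and let $t$ be the least even integer with $bt\ge n$. Then $bt\le2n$.

By Lemma A.1(i), $\mu(bt,z)<\mu(at,0)$ for $z=C(a/b-1)\sqrt{nh_j}$. The inequality defining fragility therefore holds on
$$E_j=\{W_t\le-d,\ W'_t\ge z+d\}.$$
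Let $B_j$ be the event $|W_{t/2}|,|W'_{t/2}|\le B\sqrt n$. For a large constant $B$, it has probability at least $1-\varepsilon$.

In periods $t/2+1,\dots,t$, tilt the noises of $W$ by $6B/(c_0\sqrt n)$ and those of $W'$ by $-2(z+3B\sqrt n)/(c_0n)$. These tilts tend to zero. They lower the mean of $W_t$ by at least $3B\sqrt n$ and raise that of $W'_t$ by at least $z+3B\sqrt n$. For large $B$, Chebyshev's inequality gives $Q(E_j\mid\mathcal F_{t/2})\ge1/2$ on $B_j$.

The squared tilts sum to at most $C(a/b-1)^2h_j$ plus a number independent of $j$. By Lemma A.3, $E_j$ occurs infinitely often with probability at least $1-\varepsilon$, provided $C(a/b-1)^2<\gamma$. Let $\varepsilon\to0$ and apply Lemma A.4(ii). $\square$

**Proof of Proposition 2.1(c):** Put $M=I(I+3)$. At scale $j$, write $n=2^{j+2}$ and $T=(I+3)n$. Up to date $T$ all counts are at most $Mn$.

There is $D\ge1$, depending only on $F$, $\bar x$ and $I$, such that for all $u\ge\sqrt{nh_j}$,
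$$\mu(n,Du)<\mu(Mn,u),\qquad \mu(n,-u)<\mu(Mn,-Du). \tag{A.7}$$
Indeed, take $D=e^{3CM}$ with $C$ from Lemma A.1(i). For the first inequality, follow the straight segment between the two points. For the second, follow the curve $w(n')=-ue^{3C(n'-n)/n}$. Both paths descend at a rate greater than $s$.

Set $\beta_I=8C_0M(D+1)^2/c_0^2$ and suppose $\gamma>\beta_I$. Fix $\varepsilon>0$. Each $w_{i\alpha}$ is a martingale with variance at most $C_0It$ at date $t$. Choose $B\ge\sqrt{4IC_0M}$ so large that
$$B_j=\{|w_{i\alpha}|\le B\sqrt n\text{ at date }2n,\text{ for all }i,\alpha\}$$
has probability at least $1-\varepsilon$ for every $j$. Fix an integer $g$ with $2^g\ge\max\{M,9B^2\}$, and put $m=2^gn$.

*Step 1: choice of scales.* Let $G(v)=vV(v)$. We claim that there are a set $\mathcal J$ and a constant $A$ such that $\sum_{j\in\mathcal J}e^{-\beta_Ih_j}=\infty$ and, for $j\in\mathcal J$,
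$$h_j\le j,\qquad G(n')\le A\,G(4m)\quad\text{for all }n'\ge4m. \tag{A.8}$$
Dominated convergence gives $G(v)\to0$ as $v\to\infty$. Call $j$ a *peak* if $G(2^l)\le G(2^j)$ for all $l\ge j$. At a peak, $G(n')\le2G(2^j)$ for all real $n'\ge2^j$. If all large indices are peaks, take all large $j$ with $h_j\le j$, and $A=2$.

Otherwise, start from any index that is not a peak, and let $j$ be the first later index at which $G(2^j)$ is largest. Then $j$ is a peak and $G(2^{j-1})<G(2^j)$. Hence $h_{j-1}<\log2$ and $h_j<2\log2$. There are infinitely many such $j\ge2$, and we let them form $\mathcal J$. Since $h_{j+l}\le2^lh_j$ and $4m=2^{j+g+4}$, the ratio $G(2^j)/G(4m)$ is bounded on $\mathcal J$. This proves the claim.

Let $j\in\mathcal J$, $n'\ge4m$ and $\lambda\ge1$. If $\mu(n',-\sqrt{\lambda n'})\ge\mu(m,\sqrt m)$, then Lemma A.2 and (A.8) give $1\le4Ae^{C\lambda}\sqrt{m/n'}$. So there are $c_2>0$ and $l_0$, independent of $j$, such that
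$$\mu\big(n',-\sqrt{c_2ln'}\big)<\mu(m,\sqrt m)\qquad(l\ge l_0,\ n'\ge2^lm). \tag{A.9}$$

*Step 2: a consensus that lasts.* Let $S_i(\tau)$ be the sum of the noises that $i$ observes in the $\tau$ periods after $T$. By (A.5), we can increase $l_0$ so that, with probability at least $3/4$,
$$S_i(\tau)\ge-\sqrt{c_2l\tau}\qquad\text{for all }i,\ l\ge l_0,\ 2^lm\le\tau<2^{l+1}m.$$
By Kolmogorov's inequality, we can then choose $\Gamma\ge3B$ so that, with probability at least $3/4$,
$$S_i(\tau)\ge-\Gamma\sqrt n\qquad\text{for all }i\text{ and }\tau\le2^{l_0}m.$$
Neither choice depends on $j$.

Put $u=\sqrt{nh_j}+\Gamma\sqrt n$. Let $E_j$ be the event that, at date $T$, some action $\alpha$ satisfies
$$n_{i\alpha}\ge n,\qquad w_{i\alpha}-L\ge(D+1)u,\qquad w_{i\alpha'}+L\le3B\sqrt n\qquad\text{for all }i.$$
Suppose $E_j$ and both bounds on $S_i$ hold. As long as everyone uses $\alpha$, the number $\mu_{i\alpha'}$ stays fixed. It is at least $\mu(Mn,u)$ and at least $\mu(m,\sqrt m)$.

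For $\tau\le2^{l_0}m$ we have $\mu_{i\alpha}\le\mu(n,Du)$. For later $\tau$ we have $\mu_{i\alpha}\le\mu(\tau,-\sqrt{c_2l\tau})$. By (A.7) and (A.9), nobody uses $\alpha'$ again. Thus, on $E_j$, the conditional probability of permanent consensus is at least $1/2$.

*Step 3: reaching that consensus.* Take a large $j\in\mathcal J$ and condition on a history in $B_j$. Fix one agent. By date $2n$ she has used some action $\alpha$ at least $n$ times. In periods $2n+1,\dots,T$, tilt every noise from $\alpha$ by $-\delta$ and every noise from $\alpha'$ by $\delta$, where
$$\delta=2(D+1)u/(c_0n).$$
Since $h_j\le j$, we have $\delta\le x_0$ for large $j$. We may also assume $L\le B\sqrt n$.

Let $\Delta_{i\alpha}$ and $\Delta_{i\alpha'}$ count the tilted trials that $i$ has seen. Apply Kolmogorov's inequality to the $2I$ centered sums of these trials. With $Q$-probability at least $1/2$, at all dates from $2n$ to $T$ and for all $i$,
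$$w_{i\alpha}-L\ge c_0\delta\Delta_{i\alpha}-3B\sqrt n,\qquad w_{i\alpha'}+L\le-c_0\delta\Delta_{i\alpha'}+3B\sqrt n. \tag{A.10}$$

From date $3n$ on, one of the two counts is at least $n/2$. If $\Delta_{i\alpha}\ge n/2$, then $w_{i\alpha}-L\ge Du$ and $w_{i\alpha'}+L\le u$. If $\Delta_{i\alpha'}\ge n/2$, then $w_{i\alpha}-L\ge-u$ and $w_{i\alpha'}+L\le-Du$. In either case, (A.1) and (A.7) show that *every agent with $n_{i\alpha}\ge n$ chooses $\alpha$*.

Our fixed agent meets this condition at date $3n$. Those who observe her meet it by date $4n$, and so on. By connectedness, everyone meets it by date $(I+2)n$. Everyone then uses $\alpha$ for $n$ more periods, and (A.10) gives $E_j$.

The squared tilts sum to at most $Mn\delta^2$. Lemma A.3(i) therefore gives
$$P(E_j\mid\mathcal F_{2n})\ge\tfrac14e^{-\beta_I(h_j+\Gamma^2)}\qquad\text{on }B_j.$$
By Lemma A.3(ii), with probability at least $1-\varepsilon$, the event $E_j$ occurs for infinitely many $j\in\mathcal J$. On that event, Step 2 and Lévy's zero–one law give permanent consensus almost surely. Since $\varepsilon$ was arbitrary, social conformism obtains. $\square$

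**Proof of Corollary 2.1:** Parts (a) and (b) follow from Proposition 2.1 and the two-group societies. When $\gamma<\infty$, take $\eta=1$ and $k$ large to obtain coexistence. When $\gamma>0$, take $\eta=k$ large to obtain a division of cohesion $1+1/k$ that is not sustained.

For (c), suppose first that $0$ is isolated. Then $K(x)+K(x')$ is bounded away from zero on distinct pairs in the support. Hence $h_j/2^j$ is bounded away from zero, and $\gamma=0$.

Now suppose $\Pi((0,z])\ge z^p$ for small $z$. Then $\Pi((z/2,z])\ge z^{p+1}$ for infinitely many $z=2^{-l}$, since otherwise summation would give $\Pi((0,z])\le2z^{p+1}$ for all small such $z$. Pairing this interval with $(0,z/4]$ shows that $V(z^{-2})$ is at least a fixed multiple of $z^{2p+3}$. Thus $\sum_{j<2l}h_j=O(l)$ along a subsequence. So $h_j$ does not tend to infinity, and $\gamma=\infty$. $\square$

**Proof of Proposition 2.2:** Put $v=K''(0)$, $\Lambda=\log\log t$ and $x_t=\sqrt{\Lambda/(vt)}$. Let $y_a(\zeta)$ be the positive solution of $\kappa/y-ay=\zeta$. It is continuous and strictly decreasing in $\zeta$. We claim that, uniformly for bounded $\zeta$,
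$$\mu\big(at,\zeta\sqrt{vt\Lambda}\big)/(vx_t)\to y_a(\zeta). \tag{A.11}$$

Let $g$ be the prior density and substitute $x=yx_t$. Since $\log g$ is concave in $\log x$,
$$\log\frac{g(yx_t)}{g(x_t)}\le\kappa\big(1+\log\log(1/x_t)\big)\log y=(\kappa+o(1))\Lambda\log y .$$
The two sides differ by $o(1)$ on compact subsets of $(0,\infty)$. On such sets, the posterior density of $y$ is therefore proportional to
$$\exp\{\Lambda(\kappa\log y-\zeta y-ay^2/2+o(1))\}.$$
With the same normalization, it is everywhere at most $\exp\{\Lambda((\kappa+o(1))\log y-\zeta y-cy^2)\}$. The limiting exponent has its unique maximum at $y_a(\zeta)$. Laplace's method gives (A.11), since $K'(x)\sim vx$ near zero and $K'(x)\le C_0x$.

We use the Law of the Iterated Logarithm in the plane (Finkelstein, 1971). It states that sums of $t$ i.i.d. centered vectors with identity covariance, divided by $\sqrt{2t\log\log t}$, are almost surely bounded and have the unit disc as their set of limit points. Thus $(W_t,W'_t)/\sqrt{vt\Lambda}$ is bounded, and its limit points form the ellipse
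$$\zeta^2/a+\zeta'^2/b\le2.$$

Let $a>b$. At the origin, $y_a<y_b$. On the curve $y_a(\zeta)=y_b(\zeta')=y$,
$$\frac{\zeta^2}{a}+\frac{\zeta'^2}{b}=\frac{\kappa^2(a+b)}{ab\,y^2}+(a+b)y^2-4\kappa .$$
The minimum over $y$ is $2\kappa(\sqrt{a/b}+\sqrt{b/a}-2)$.

If $a/b>\rho_\kappa$, the curve misses the ellipse. Then $y_a(\zeta)<y_b(\zeta')$ throughout the ellipse, and (A.11) shows that $(a,b)$ is safe. If $1<a/b<\rho_\kappa$, the curve meets its interior. Then some limit point has $y_a(\zeta)>y_b(\zeta')$, and $(a,b)$ is fragile. Pairs with $a\le b$ are fragile as before. Lemma A.4 completes the proof. $\square$

**Proof of Proposition 2.3:** Only the bounds on $K''$ near zero are needed here. Include the initial values $n^0_{i\alpha},w^0_{i\alpha}$ in $n_{i\alpha},w_{i\alpha}$. Each agent chooses an action with the largest $\xi_{i\alpha}=w_{i\alpha}/n_{i\alpha}$. Let $\nu>0$ be a lower bound on the initial counts. Constants now depend only on $F$, $I$ and $\nu$.

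We show that permanent consensus has probability at least a constant $c>0$, for all initial values with counts at least $\nu$ and all tie-breaking rules. The bound then applies after every history, and Lévy's zero–one law finishes the proof. Throughout, $n$ is an integer that is large in terms of the initial values and all constants.

*Step 1: a pessimistic consensus.* Put $M=(2I+1)(2I+2)$. For $Mn$ periods, tilt the noises of action 1 to have mean $-\Gamma/\sqrt n$ and those of action 2 to have mean $-2\Gamma/\sqrt n$. Call $\alpha$ *familiar* to $i$ if $n_{i\alpha}\ge n$.

Choose the constant $\Gamma$ large. By Kolmogorov's inequality, with $Q$-probability at least $1/2$, every estimate $\xi_{i\alpha}$ of a familiar action stays within $\Gamma/(4\sqrt n)$ of its tilted mean. Work on this event.

The set of familiar pairs $(i,\alpha)$ changes at most $2I$ times. So it is constant on some block of $(2I+2)n$ dates. Unfamiliar actions are chosen at most $2In$ times in total. Hence, at $2n$ or more dates of the block, everyone chooses a familiar action.

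At these dates, an agent chooses action 1 exactly when it is familiar to her. If both actions were used, some user of action 2 would observe a user of action 1. Action 1 would then become familiar to her within the block, which is impossible.

By Lemma A.3(i), with probability at least $c$ there is a date $\tau_0\le Mn$ at which everyone chooses the same action $\alpha$ and
$$n_{i\alpha}\ge n,\qquad -3\Gamma/\sqrt n\le\xi_{i\alpha}\le-\Gamma/(2\sqrt n)\qquad\text{for all }i.$$
Take the first such date. Up to date $\tau_0+2In$, all counts are at most $Cn$.

*Step 2: opening a gap.* After $\tau_0$, let each agent draw her noises for $\alpha$ from her own i.i.d. list. Fix a small constant $\varepsilon>0$. Condition on lists whose first $2In$ partial sums all lie within $\varepsilon\sqrt n$ of zero. By Donsker's theorem, the probability of this event is bounded away from zero for large $n$.

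On this event, $\xi_{i\alpha}(t)$ is within $I\varepsilon/\sqrt n$ of $w_{i\alpha}(\tau_0)/n_{i\alpha}(t)$. The numerator lies in $[-C\sqrt n,-c\sqrt n]$. So there are $c_3,C_3>0$, independent of small $\varepsilon$, such that for $\tau_0\le t\le t'\le\tau_0+2In$,
$$-C_3/\sqrt n\le\xi_{i\alpha}(t)<0,\qquad \xi_{i\alpha}(t')\ge\xi_{i\alpha}(t)-2I\varepsilon/\sqrt n. \tag{A.12}$$
If $i$ uses $\alpha$ at least $n/2$ times between $t$ and $t'$, then also
$$\xi_{i\alpha}(t')\ge\xi_{i\alpha}(t)+c_3/\sqrt n. \tag{A.13}$$

We run stages $l=0,\dots,I-1$. Stage $l$ starts at $\tau_l$ and ends at the first date $\tau_{l+1}\ge\tau_l+n$ at which everyone chooses $\alpha$. At its start, *mark* an unmarked agent with the largest count $n_{i\alpha'}$. Call this count $m_l$, and put $u_l=\varepsilon m_l/\sqrt n$.

In each stage, give every agent a fresh list of noises for $\alpha'$. Call the stage *good* if, for each list, the walk with steps $Z+2C_3/\sqrt n$ falls below $-4Iu_l$ within $u_l^2+R$ steps, without first exceeding $u_l$.

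For a suitable constant $R$, independent of $\varepsilon\le1$, each stage is good with conditional probability at least $c$. When $u_l$ exceeds a large constant, this follows from Donsker's theorem, because the drift over $u_l^2$ steps is at most $Cu_l$. For smaller $u_l$, it suffices that the first $R$ noises lie below a fixed negative number.

Suppose all stages are good. We claim that, for small $\varepsilon$, two statements hold in each stage.

- No agent reads her list beyond its passage below $-4Iu_l$.
- No agent marked in an earlier stage uses $\alpha'$.

We argue by induction on the date. While the claim holds, stage $l$ contains at most $I(u_l^2+R)$ trials of $\alpha'$. This number is at most $n/2$, so the stage lasts at most $2n$ periods. Moreover, everyone uses $\alpha$ at least $n/2$ times in each completed stage. The same number is at most $Cm_l$, so $m_{l+1}\le Cm_l$, with $C$ independent of $\varepsilon$.

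For a level $\lambda\ge-2C_3/\sqrt n$, put $X_i=w_{i\alpha'}-\lambda n_{i\alpha'}$. Each observed trial of $\alpha'$ adds at most $Z+2C_3/\sqrt n$ to $X_i$. During stage $l$, therefore, $X_i-X_i(\tau_l)\le Iu_l$. Once the list of $i$ herself has made its passage, this difference is below $-3Iu_l$.

If $i$ was not marked in an earlier stage, take $\lambda=\xi_{i\alpha}(\tau_l)-2I\varepsilon/\sqrt n$. She chooses $\alpha$ at $\tau_l$ and has $n_{i\alpha'}\le m_l$ then, so $X_i(\tau_l)\le2Iu_l$. After her passage, $X_i<0$. By (A.12), $\xi_{i\alpha'}<\lambda\le\xi_{i\alpha}$, and she reads no further.

If $i$ was marked in stage $j<l$, take $\lambda=\xi_{i\alpha}(\tau_j)$. Then $X_i(\tau_j)\le0$, so $X_i\le I(u_j+\dots+u_l)\le Cu_j$. Since $n_{i\alpha'}\ge m_j$, (A.13) gives, for small $\varepsilon$,
$$\xi_{i\alpha'}\le\lambda+C\varepsilon/\sqrt n\le\xi_{i\alpha}-c_3/(2\sqrt n).$$
This proves the claim. The same estimate holds for every agent at date $\tau_I$.

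*Step 3: keeping the gap.* Put $d=c_3/2$. We have shown that, with probability at least $c$, the process reaches a state in which some action $\alpha$ satisfies
$$n_{i\alpha}\ge n,\qquad \xi_{i\alpha'}+d/\sqrt n\le\xi_{i\alpha}<0\qquad\text{for all }i.$$
Now drop the conditioning on lists, and start from the first date at which such a state occurs. This is a stopping time, so later noises are i.i.d.

While everyone uses $\alpha$, the quantity $w_{i\alpha}-\xi_{i\alpha'}n_{i\alpha}$ starts at $d\sqrt n$ or more and gains at least $Z+d/\sqrt n$ per observed trial. It stays positive for all agents if each agent's own partial sums of $Z+d/\sqrt n$ stay above $-d\sqrt n/I$.

For $x=d/(C_0\sqrt n)$ we have $E\,e^{-x(Z+d/\sqrt n)}\le1$. By the maximal inequality for nonnegative supermartingales, each agent meets the requirement with probability at least $1-e^{-d^2/(C_0I)}$. These events are independent across agents. Hence everyone uses $\alpha$ forever with probability bounded below by a positive constant. $\square$

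## References

Aoyagi, M. (1998), "Mutual Observability and the Convergence of Actions in a Multi-Person Two-Armed Bandit Model", *Journal of Economic Theory*, 82, 405-424.

Bala, V. and Goyal, S. (1998a), "Learning from Neighbours", *Review of Economic Studies*, 65, 595-621.

Bala, V. and Goyal, S. (1998b), "Conformism and Diversity under Social Learning", Econometric Institute Report 9849/A, Erasmus University.

Bala, V. and Goyal, S. (2001), "Conformism and Diversity under Social Learning", *Economic Theory*, 17, 101-120.

Banihashem, K., Hajiaghayi, M., Shin, S. and Slivkins, A. (2023), "Bandit Social Learning: Exploration under Myopic Behavior", arXiv:2302.07425.

Durrett, R. (2019), *Probability: Theory and Examples*, 5th Edition, Cambridge University Press.

Ekström, E. and Wang, Y. (2021), "Bayesian Sequential Composite Hypothesis Testing in Discrete Time", arXiv:2108.10866.

Finkelstein, H. (1971), "The Law of the Iterated Logarithm for Empirical Distributions", *Annals of Mathematical Statistics*, 42, 607-615.

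Fudenberg, D., He, K. and Imhof, L. (2017), "Bayesian Posteriors for Arbitrarily Rare Events", *Proceedings of the National Academy of Sciences*, 114, 4925-4929.

Gale, D. and Kariv, S. (2003), "Bayesian Learning in Social Networks", *Games and Economic Behavior*, 45, 329-346.

Lai, T. L. and Robbins, H. (1985), "Asymptotically Efficient Adaptive Allocation Rules", *Advances in Applied Mathematics*, 6, 4-22.

Morris, S. (2000), "Contagion", *Review of Economic Studies*, 67, 57-78.

Robbins, H. and Siegmund, D. (1970), "Boundary Crossing Probabilities for the Wiener Process and Sample Sums", *Annals of Mathematical Statistics*, 41, 1410-1429.

Rosenberg, D., Solan, E. and Vieille, N. (2009), "Informational Externalities and Emergence of Consensus", *Games and Economic Behavior*, 66, 979-994.

Slivkins, A., Xu, Y. and Zuo, S. (2025), "Greedy Algorithm for Structured Bandits: A Sharp Characterization of Asymptotic Success / Failure", arXiv:2503.04010.
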